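# Existence and Nonexistence of Gap-Free Optimality Conditions Using Hadamard Directional Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the gap between second-order necessary and sufficient efficiency conditions can be closed using the first derivative and the set-valued second-order Hadamard derivative of the data. The spaces are finite dimensional, the cones have interior points and the first derivatives are calm. Gap-free conditions, of whatever form, exist for every ordering cone if and only if the constraint cone is parabolically derivable and parabolically regular at the point considered. Otherwise, for three or more objectives and most ordering cones in the Baire sense, we construct two $C^{1,1}$ problems with identical derivatives at this point, which is firmly efficient for one and not weakly efficient for the other. This occurs for the exponential cone and for certain power and $p$-order cones. The number three cannot be lowered.

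**Key Words.** Multiobjective optimization, firm efficiency, Hadamard directional derivatives, calmness, parabolic regularity, Baire category.

## 1. Introduction

Second-order optimality conditions are commonly judged by the gap between their necessary and sufficient parts. Khanh and Tuan (Ref. 1) obtained such conditions by means of a set-valued Hadamard derivative. They assumed calm first derivatives, whereas Refs. 2-3 require $C^{1,1}$ data. In their Remark 4.2 they stress that the two parts differ only in the strictness of an inequality. We ask how far conditions with this feature can be extended.

For a curved constraint cone, covering all critical directions requires the envelope-like term of Refs. 4-5. Rules with such a term were developed for nonsmooth multiobjective problems in Refs. 6-7. For smooth scalar problems, the resulting conditions have no gap under second-order regularity (Ref. 8) and, more generally, under parabolic derivability and regularity (Ref. 9). Sufficient conditions without these hypotheses are given in Ref. 10.

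The counterexamples known to us, e.g. in Refs. 8 and 11, concern particular formulas and leave room for better ones. For smooth data, better ones are indeed available (Refs. 12-13). We show that for nonsmooth data the derivatives themselves may lack the needed information.

Let $f:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^k$. Let $C\subsetneq\mathbb R^m$ and $K\subseteq\mathbb R^k$ be closed convex cones with nonempty interiors. The problem is

$$\text{(P)}\qquad \min f(x),\quad\text{s.t. } g(x)\in-K.$$

Our result is a dichotomy. If $-K$ is parabolically derivable and regular at $g(x_0)$, then the multiplier rule with the envelope-like term has no gap for data with calm derivatives. If not, then for each $m\ge3$ and most $C$, no conditions on the derivatives of Ref. 1 are gap-free. This remains so if $f$ is $C^{1,1}$, $g$ is affine and satisfies the Slater condition, and Dini derivatives and Clarke generalized Hessians may also be used. The first half of the dichotomy adapts known arguments. The second half is the contribution of this paper.

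Section 2 fixes the notions. Section 3 contains the constructions. Section 4 gives the characterization and shows that three objectives are needed.

## 2. Preliminaries

Norms are Euclidean. We normalize $x_0=0$, $f(0)=0$ and $g(0)=z_0\in-K$. For fixed $m$ and $z_0$, let $\mathcal F$ be the class of all such $F=(f,g)$, with $n$ arbitrary, that are Fréchet differentiable around $0$ with $F'$ calm at $0$, i.e. $\|F'(x)-F'(0)\|=O(\|x\|)$.

The signed distance $D(y,A)=d(y,A)-d(y,\mathbb R^m\setminus A)$ satisfies (Ref. 1, Lemma 2.1)

$$D(y,-C)=\max\{\langle c^*,y\rangle: c^*\in C^*,\ \|c^*\|=1\},\tag{1}$$

where $C^*$ is the positive polar cone. The point $0$ is *weakly efficient* if $D(f(x),-C)\ge0$ for all feasible $x$ near $0$. It is *firmly efficient* (of order 2) if $D(f(x),-C)\ge h\|x\|^2$ for some $h>0$ and all such $x$. Both notions are local throughout.

The second-order Hadamard derivative of Ref. 1 is the Painlevé-Kuratowski upper limit

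$$D_2F(0,u)=\limsup_{t\to0^+,\,v\to u}2t^{-2}\big(F(tv)-F(0)-tF'(0)u\big).$$

Put $r_t(v)=2t^{-2}(F(tv)-F(0)-tF'(0)v)$. The Dini derivative $d_2F(0,u)$ is the set of cluster points of $r_t(u)$ as $t\to0^+$. The cluster points of the maps $r_t$ under locally uniform convergence are called the *blow-ups* of $F$. The following fact is standard.

**Lemma 2.1.** If $F\in\mathcal F$, then on each ball the maps $r_t$, for $t$ small, are uniformly bounded and have a common Lipschitz constant. Moreover,

$$D_2F(0,u)=d_2F(0,u)+F'(0)\mathbb R^n.$$

*Proof.* The first claim follows from $r_t(0)=0$ and $r_t'(v)=2t^{-1}(F'(tv)-F'(0))$. The quotient defining $D_2F(0,u)$ equals $r_t(v)+2t^{-1}F'(0)(v-u)$, where $r_t(u)$ is bounded and $r_t(v)-r_t(u)\to0$. This gives one inclusion. For the other, take $v=u+th/2$ with $h\in\mathbb R^n$. □

**Definition 2.1.** A *test* for $(C,K,z_0)$ is a pair (NC), (SC) of arbitrary conditions on $(F'(0),D_2F(0,\cdot))$ such that, for all $F\in\mathcal F$, (NC) is necessary and (SC) is sufficient for the weak efficiency of $0$. The test is *gap-free* if, whenever $F$ satisfies (NC), the map $F+\|\cdot\|^2\bar e$ satisfies (SC) for every $\bar e\in\operatorname{int}(C\times K)$.

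The conditions may depend on $C$, $K$ and $z_0$ in any way. The perturbation adds $2\|u\|^2\bar e$ to $D_2F(0,u)$, so it turns a multiplier inequality into a strict one.

**Remark 2.1.** Let $F_1,F_2\in\mathcal F$ have the same $F'(0)$ and $D_2F(0,\cdot)$. Suppose that $0$ is weakly efficient for $F_1$ but not for $F_2+\|\cdot\|^2\bar e$, for some $\bar e\in\operatorname{int}(C\times K)$. Then there is no gap-free test, since (NC) holds for $F_1$ and hence for $F_2$.

Let $Z=-K-z_0$ and let $T$ be the tangent cone of $Z$ at $0$. Its normal cone at $0$ is $K(z_0)^*=\{k^*\in K^*:\langle k^*,z_0\rangle=0\}$. For $a\in T$, set

$$S_t(a)=2t^{-2}(Z-ta),\qquad T^2(a)=\limsup_{t\to0^+}S_t(a),\qquad N(a)=K(z_0)^*\cap a^\perp,$$

$$\beta(k^*,a)=\limsup_{t\to0^+,\ v\to a,\ tv\in Z}2t^{-1}\langle k^*,v\rangle\in[-\infty,0],\qquad k^*\in N(a).$$

Thus $-\beta(k^*,a)$ is the second subderivative of the indicator function of $-K$. We write $\sigma(k^*,S)=\sup_{w\in S}\langle k^*,w\rangle$, with $\sigma(k^*,\emptyset)=-\infty$.

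**Definition 2.2.** *Condition* (R) holds at $z_0$ if, for every $a\in T$, the sets $S_t(a)$ converge to $T^2(a)\neq\emptyset$ as $t\to0^+$, and

$$\sigma(k^*,T^2(a))=\beta(k^*,a),\qquad\forall k^*\in N(a).$$

The first requirement is the parabolic derivability of $-K$ at $z_0$ for all tangent vectors. Given this, the second is equivalent to parabolic regularity at $z_0$ for all normal vectors (Ref. 9, Theorem 3.3(iii)).

**Lemma 2.2.** Let $a\in T$, $s_j\to0^+$ and $S_{s_j}(a)\to S\ne\emptyset$. Then $\sigma(k^*,S)\le\beta(k^*,a)$ for $k^*\in N(a)$, and $\sigma(k^*,S)=+\infty$ for $k^*\notin N(a)$.

*Proof.* Let $w\in S$, $w_j\to w$ and $z_j=s_ja+s_j^2w_j/2\in Z$. Taking $v=a+s_jw_j/2$ in the definition of $\beta$ gives the first claim.

For $z\in Z$, $\rho>0$ and large $j$, the points $(1-\rho s_j^2/2)z_j+\rho s_j^2z/2$ and $(1-\rho s_j/2)z_j$ lie in $Z$. Hence $w+\rho z\in S$ and $w-\rho a\in S$. So $\sigma(k^*,S)<\infty$ forces $k^*\in K(z_0)^*$ and $\langle k^*,a\rangle\ge0$, i.e. $k^*\in N(a)$. □

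Finally, let $\mathcal C_m$ be the space of closed convex pointed cones in $\mathbb R^m$ with nonempty interior, metrized by the Hausdorff distance between their intersections with the unit ball. It is a Baire space. *Most* means all outside a meager set.

## 3. Problems with Identical Derivatives

We first show that a failure of (R) is already visible on a linear section of $Z$, through one additional linear functional $\langle b,\cdot\rangle$. This is why three objectives will suffice for every $k$.

**Lemma 3.1.** Suppose that (R) fails. Then there are a unit vector $a$, a subspace $L\subseteq a^\perp$, a vector $b\in L$, a linear functional $\ell$ that is nonnegative on $Z$ and vanishes at $a$, and numbers $0\le\alpha<\gamma$ and $\delta>0$, with the following properties.

(i) There are $t_j\to0^+$ and $y_j\in L$ with $y_j/t_j\to0$, $t_ja+y_j\in\operatorname{int}Z$ and $\ell(y_j)\le\alpha t_j^2$.

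(ii) There are $s_j\to0^+$ and positive $\mu_j\to\infty$ such that $\langle b,y\rangle\ge\mu_js_j^2$ for all $y$ in

$$E_j(\delta)=\{y\in L:\ \|y\|\le\delta s_j,\ s_ja+y\in Z,\ \ell(y)\le\gamma s_j^2\}.$$

*Proof.* *Step 1: Choice of $a$ and $\ell$.* The requirements of (R) hold for $a=0$ and are invariant under positive scaling of $a$. So they fail for a unit vector $a\in T$. Every sequence of sets in $\mathbb R^k$ has a subsequence converging to a closed, possibly empty, set (Ref. 14, Theorem 4.18). We claim that some limit $S=\lim S_{s_j}(a)$, with $s_j\to0^+$, and some $k^*\in N(a)$ satisfy

$$\sigma(k^*,S)<\beta(k^*,a).$$

Otherwise, the choice $k^*=0$ shows that all such limits are nonempty. By Lemma 2.2, their support functions all equal $\beta(\cdot,a)$ on $N(a)$ and $+\infty$ elsewhere. Being closed and convex, the limits coincide. Then the requirements of (R) hold for $a$, a contradiction.

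Put $\ell=-\langle k^*,\cdot\rangle$ and choose $\bar\gamma$ with $-\beta(k^*,a)<2\bar\gamma<-\sigma(k^*,S)$. After dropping finitely many $j$, there are positive $\mu_j\to\infty$ such that

$$s_ja+y\in Z,\quad \ell(y)\le\bar\gamma s_j^2\quad\Longrightarrow\quad\|y\|\ge2\mu_js_j^2.\tag{2}$$

Indeed, a bounded subsequence of such vectors $2y/s_j^2$ would have a cluster point $w\in S$ with $\ell(w)\le2\bar\gamma$.

*Step 2: Choice of $L$.* Call a subspace $L\subseteq a^\perp$ *admissible* if there are $t_j\to0^+$ and $y_j\in L$ with

$$y_j/t_j\to0,\qquad t_ja+y_j\in\operatorname{int}Z,\qquad\limsup_j\ell(y_j)/t_j^2<\bar\gamma.$$

The space $a^\perp$ is admissible. To see this, take points $tv$ realizing $\beta(k^*,a)$, move them by $o(t^2)$ into $\operatorname{int}Z$, and decompose them along $a$ and $a^\perp$.

Let $L$ be admissible of least dimension. After dropping finitely many terms, (i) holds for some $\alpha\in[0,\bar\gamma)$. Fix $\gamma\in(\alpha,\bar\gamma)$.

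*Step 3: Choice of $b$.* If, for some $\delta>0$, infinitely many $E_j(\delta)$ are empty, then (ii) holds along a subsequence with $b=0$. Otherwise, along a subsequence, there are $\delta_j\to0$ and $p_j\in E_j(\delta_j)$. By (2), $p_j\ne0$, and we may assume that $p_j/\|p_j\|\to b\in L$. In view of (2), it suffices to find $\delta>0$ such that $\langle b,y\rangle\ge\|y\|/2$ on $E_j(\delta)$ for all large $j$.

Suppose there is none. Along a further subsequence there are $\delta_j'\to0$ and $q_j\in E_j(\delta_j')$ with $q_j/\|q_j\|\to b'$ and $\langle b,b'\rangle\le1/2$. Then, for large $j$,

$$\langle b-b',p_j\rangle>0>\langle b-b',q_j\rangle.$$

Since $0\in Z$, we have $s_ja+(s_j/t_1)y_1\in\operatorname{int}Z$ when $s_j\le t_1$. Moving $p_j$ slightly toward $(s_j/t_1)y_1$, we get $p_j'\in L$ with

$$\|p_j'-p_j\|\le s_j^3,\qquad s_ja+p_j'\in\operatorname{int}Z,\qquad\langle b-b',p_j'\rangle>0.$$

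The open segment from $p_j'$ to $q_j$ contains a point $y_j'$ of $L'=L\cap(b-b')^\perp$. By convexity, $s_ja+y_j'\in\operatorname{int}Z$, $y_j'/s_j\to0$ and $\limsup_j\ell(y_j')/s_j^2\le\gamma<\bar\gamma$. Thus $L'$ is admissible. As $0\neq b-b'\in L$, this contradicts the minimality of $L$. □

The next lemma says that most cones have a boundary point at which they are very flat on some prescribed scales and sharp on others. Its proof uses the category method by which Zamfirescu (Ref. 15) showed that most convex surfaces have no curvature at most points.

**Lemma 3.2.** Let $m\ge3$. Let $\theta_j\to0$ be real, let $\lambda_j>0$, and let $\epsilon_j,\kappa_j\to0^+$. For most $C\in\mathcal C_m$ there are $c_0\in C$, $c_1\in\mathbb R^m$ and a unit vector $c^*\in C^*$ with $\langle c^*,c_0\rangle=\langle c^*,c_1\rangle=0$, such that $\omega(\theta)=d(c_0+\theta c_1,C)$ satisfies each of

$$\omega(\theta_j)<\epsilon_j,\qquad\omega(\lambda_j)>\kappa_j\lambda_j\tag{3}$$

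for infinitely many $j$.

*Proof.* The space $\mathcal C_m$ is covered by countably many open sets, each of which consists, after a rotation, of the cones generated by $\{1\}\times B$ with $B\subseteq\mathbb R^{m-1}$ a convex body. This parametrization is a homeomorphism, so it suffices to treat most $B$. Let $e_1,\dots,e_{m-1}$ be the standard basis of $\mathbb R^{m-1}$.

Let $\mathcal B$ be the set of bodies on which the last coordinate has a unique minimizer $p(B)$. The bodies whose set of minimizers has diameter less than $1/i$ form an open set, and the polytopes in $\mathcal B$ are dense. So $\mathcal B$ is a dense $G_\delta$ set, and $p$ is continuous on it.

For $B\in\mathcal B$, put $c_0=(1,p(B))$ and $c_1=(0,e_1)$, and let $c^*$ be the normalization of $(-\langle p(B),e_{m-1}\rangle,e_{m-1})$. These vectors satisfy the required relations because $m\ge3$. For fixed $\theta$, the number $\omega(\theta)$ depends continuously on $B\in\mathcal B$. Hence the sets $G_i$ and $H_i$ of bodies satisfying the first, respectively the second, inequality of (3) for some $j\ge i$ are open in $\mathcal B$.

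Let $B\in\mathcal B$ be a polytope. Then $c_0+\theta c_1\notin C$ for all $\theta>0$. Since $C$ is polyhedral, $c_1$ has a positive distance $\kappa$ from the tangent cone of $C$ at $c_0$. So $\omega(\theta)\ge\kappa\theta$ for $\theta>0$, and $B\in H_i$. Next, the bodies

$$\operatorname{co}\big(B\cup\{p(B)+\theta_je_1+\tfrac12\epsilon_je_{m-1}\}\big),\qquad j\ge i,$$

have the same unique minimizer $p(B)$, belong to $G_i$ and converge to $B$. Thus all $G_i$ and $H_i$ are dense in $\mathcal B$, and their intersection is residual. □

Given $q>1$, fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$, supported in $[1,q]$, with $\chi(q_0)=1$ for some $q_0$. Call a positive sequence $\zeta=(\zeta_j)$ *sparse* if $q\zeta_{j+1}<\zeta_j$ and $\zeta_{j+1}/\zeta_j\to0$. For such a sequence, put

$$h_\zeta(\tau)=\tau^2\sum_j\chi(\tau/\zeta_j),\qquad\text{so that } 0\le h_\zeta(\tau)\le\tau^2.$$

**Lemma 3.3.** Let $Q$ be a polynomial map, let $a$ and $v$ be vectors, and let $F(x)=Q(x)+h_\zeta(\langle a,x\rangle)v$. Then $F$ is $C^{1,1}$. The derivatives $F'(0)$, $d_2F(0,\cdot)$ and $D_2F(0,\cdot)$, the set of blow-ups and the Clarke generalized Hessian at $0$ do not depend on the sparse sequence $\zeta$.

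*Proof.* Let $H(s)=s^2\chi(s)$. On $[\zeta_j,q\zeta_j]$ one has $h_\zeta(\tau)=\zeta_j^2H(\tau/\zeta_j)$, and $h_\zeta$ vanishes outside these intervals. So $h_\zeta$ is $C^1$ with $h_\zeta'(0)=0$. In every punctured neighborhood of $0$, $h_\zeta''$ takes exactly the values of $H''$. This gives the $C^{1,1}$ property and the claims on $F'(0)$ and the generalized Hessian.

The distances between consecutive numbers $\ln\zeta_j$ tend to infinity. Hence the cluster points of the functions $\tau\mapsto t^{-2}h_\zeta(t\tau)$, as $t\to0^+$, are exactly $0$ and the functions $\tau^2\chi(\lambda\tau)$ with $\lambda>0$. So the blow-ups do not depend on $\zeta$. By Lemma 2.1 and the Arzelà-Ascoli theorem, they determine $d_2F(0,\cdot)$ and, together with $F'(0)$, also $D_2F(0,\cdot)$. □

**Theorem 3.1** (Identical derivatives, opposite behavior). Suppose that (R) fails at $z_0$ and let $m\ge3$. There are $n\le k$ and an affine map $g:\mathbb R^n\to\mathbb R^k$, with $g(0)=z_0$ and $g(\mathbb R^n)\cap-\operatorname{int}K\ne\emptyset$, such that for most $C\in\mathcal C_m$ there exist $C^{1,1}$ maps $f_1,f_2$, vanishing at $0$, with the following properties.

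(i) The maps $(f_1,g)$ and $(f_2,g)$ share all the objects listed in Lemma 3.3.

(ii) $D(f_1(x),-C)\ge\|x\|^2$ for all feasible $x$ near $0$.

(iii) $D(f_2(x_j),-C)\le-\|x_j\|^2$ for some feasible $x_j\to0$, $x_j\ne0$.

For these $C$ there is no gap-free test for $(C,K,z_0)$.

*Proof.* Take the data of Lemma 3.1. Identify $\mathbb R^n$ with $\mathbb Ra\oplus L$, write $x=\tau a+y$ with $y\in L$, and put $g(x)=z_0+x$. Then $x$ is feasible exactly when $x\in Z$. The points $x_j=t_ja+y_j$ satisfy $g(x_j)\in-\operatorname{int}K$.

Apply Lemma 3.2 with

$$\theta_j=\langle b,y_j\rangle/t_j,\qquad\epsilon_j=t_j^2,\qquad\lambda_j=\mu_js_j,\qquad\kappa_j=\mu_j^{-1/2},$$

and fix one of the cones it provides. Put $\eta=(\gamma-\alpha)/3$ and $q=\gamma/(\alpha+2\eta)>1$. Passing to subsequences separately in parts (i) and (ii) of Lemma 3.1, we may assume that $(s_j)$ and $(t_j)$ are sparse and that, for all $j$,

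$$\omega(\theta_j)<t_j^2,\qquad\omega(\mu_js_j)>\mu_j^{1/2}s_j.\tag{4}$$

The function $\omega$ is convex, nonnegative and zero at $0$, so it is nondecreasing on $[0,\infty)$. Since $c^*$ annihilates $c_0$ and $c_1$, no combination of them is interior to $C$. Thus

$$D(-\tau c_0-\xi c_1,-C)=\tau\,\omega(\xi/\tau),\qquad\tau>0,\ \xi\in\mathbb R.\tag{5}$$

Choose $e$ such that the unit ball centered at $e$ lies in $C$. Every unit vector of $C^*$ then has value at least $1$ at $e$. Let $h_1=h_{(s_j)}$ and $h_2=h_{(t_j/q_0)}$, so that $h_2(t_j)=t_j^2$. For $i=1,2$, define

$$\rho_i(x)=(\alpha+2\eta)\big(h_i(\tau)-\delta^{-2}\|y\|^2\big)-\ell(y)-\eta\|x\|^2,$$

$$f_i(x)=-\tau c_0-\langle b,y\rangle c_1-\rho_i(x)e.$$

Lemma 3.3 gives (i).

Let $x$ be feasible and close to $0$. If $\rho_1(x)\le-\eta\|x\|^2$, then (1) yields

$$D(f_1(x),-C)\ge\langle c^*,f_1(x)\rangle\ge\eta\|x\|^2.$$

Assume now that $\rho_1(x)>-\eta\|x\|^2$. Then

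$$0\le\ell(y)<(\alpha+2\eta)\big(h_1(\tau)-\delta^{-2}\|y\|^2\big).$$

Hence $\tau\in[s_j,qs_j]$ for some $j$, $\|y\|<\delta\tau$ and $\ell(y)<(\alpha+2\eta)\tau^2$. Also $|\rho_1(x)|\le\gamma\|x\|^2$. Since $(s_j/\tau)x\in Z$, the choice of $q$ gives $(s_j/\tau)y\in E_j(\delta)$. Therefore $\langle b,y\rangle/\tau\ge\mu_js_j$. By (4) and (5),

$$D(f_1(x),-C)\ge\tau\mu_j^{1/2}s_j-\gamma\|e\|\,\|x\|^2\ge\Big(\frac{\mu_j^{1/2}}{q(1+\delta^2)}-\gamma\|e\|\Big)\|x\|^2.$$

The index $j$ tends to infinity as $x\to0$, so the right-hand side is again at least $\eta\|x\|^2$.

On the other hand, Lemma 3.1(i) gives $\rho_2(x_j)\ge(\eta-o(1))t_j^2$. By (1), (4) and (5), for large $j$,

$$D(f_2(x_j),-C)\le t_j\omega(\theta_j)-\rho_2(x_j)\le-(\eta-o(1))\|x_j\|^2.$$

Multiplying both $f_i$ by $2/\eta$ and dropping finitely many $x_j$, we obtain (ii) and (iii).

Finally, let $e'=-g(x_1)\in\operatorname{int}K$, let $\epsilon>0$, and put $x_j'=x_j+2\epsilon\|x_j\|^2(x_1-x_j)$. Then

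$$g(x_j')=(1-2\epsilon\|x_j\|^2)g(x_j)-2\epsilon\|x_j\|^2e'.$$

For large $j$ we have $\|x_j'\|^2\le2\|x_j\|^2$, and so $g(x_j')+\epsilon\|x_j'\|^2e'\in-K$. Moreover, $f_2(x_j')+\epsilon\|x_j'\|^2e$ differs from $f_2(x_j)$ by at most $M\epsilon\|x_j\|^2$, with $M$ independent of $\epsilon$. If $M\epsilon<1$, this vector lies in $-\operatorname{int}C$ by (iii). Remark 2.1 applies with $\bar e=\epsilon(e,e')$. □

**Remark 3.1.** By (i), the conclusion persists if tests may also use Dini derivatives, as in Ref. 3, generalized Hessians, as in Ref. 2, or anything determined by $F'(0)$ and the blow-ups. By (iii), it also persists if only $f$ is perturbed in Definition 2.1.

The mechanism can be seen in closed form.

**Example 3.1.** Let

$$K=\{z\in\mathbb R^3:z_1,z_2\ge0,\ |z_3|^3\le z_1z_2^2\},\qquad g(\tau,\xi)=-(1,\xi,\tau).$$

The point $x=(\tau,\xi)$ is feasible exactly when $\xi\ge|\tau|^{3/2}$. Let $\psi(\theta)=\theta^2(4+\sin(2\ln|\theta|))$, with $\psi(0)=0$. This function is $C^1$, even and convex, since $\psi''\ge8-\sqrt{40}$ away from $0$. Put

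$$C=\operatorname{cl}\{y\in\mathbb R^3:y_1>0,\ y_3\ge y_1\psi(y_2/y_1)\},$$

$$f_\pm(\tau,\xi)=-\big(\tau,\ \xi,\ \tau^2(3\pm\sin\ln|\tau|)\big).$$

The maps $r_t$ of $(f_+,g)$ and $(f_-,g)$ are exchanged when $\ln t$ is shifted by $\pi$. So the two problems have the same first derivative and the same Dini and Hadamard derivatives at $0$.

At feasible points with $0<\xi\le\tau$,

$$\tau\psi(\xi/\tau)\ge\tau\psi(\sqrt\tau)=\tau^2(4+\sin\ln\tau).$$

Thus $-f_+(x)$ violates the inequality defining $C$ by at least $\tau^2$. The function $y_1\psi(y_2/y_1)$ has a bounded gradient on $0<y_2\le y_1$, so $d(-f_+(x),C)$ is at least a positive multiple of $\|x\|^2$. At the other feasible points near $0$ this distance is at least a positive multiple of $\|x\|$, because $C\cap\{y_3=0\}=\mathbb R_+(1,0,0)$. Hence $0$ is firmly efficient for $f_+$.

However, $-f_-(\tau,\tau^{3/2})\in\operatorname{int}C$ whenever $\sin\ln\tau=-1$. So $0$ is not weakly efficient for $f_-$.

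If the constraint cone itself oscillates, the ordering cone plays no role. Convex sets of this kind are well known, see Ref. 8, Section 3.2. The cone $C$ of Example 3.1, used as $K$, is one of them.

**Proposition 3.1.** If the sets $S_t(a)$ do not converge for some $a\in T$, then there is no gap-free test for $(C,K,z_0)$, whatever $m\ge1$ and $C$ may be.

*Proof.* There are $w$, $\nu>0$ and $s_j,t_j\to0^+$ with $d(w,S_{t_j}(a))\to0$ and $d(w,S_{s_j}(a))>3\nu$. Take $e\in\operatorname{int}C$ and a unit vector $e'\in\operatorname{int}K$. Put

$$g(\tau,\xi)=z_0+\tau a+\tau^2w/2-\xi e'.$$

We have $a\notin\operatorname{int}T$, since otherwise $S_t(a)\to\mathbb R^k$. So there is $k^*\in N(a)$ with $\langle k^*,e'\rangle=1$. Applying it shows that feasible points satisfy $\xi\ge-M\tau^2$, where $M=\|k^*\|\,\|w\|$.

Choose $q>1$ with $(q-1)\|w\|+2q\nu\le3\nu$. Feasible points with $\tau\in[s_j,qs_j]$ satisfy $\xi>\nu\tau^2$. Otherwise $(\tau,\nu\tau^2)$ would be feasible, and scaling in $Z$ by $s_j/\tau$ would give $(\tau/s_j)(w-2\nu e')\in S_{s_j}(a)$, a point within $3\nu$ of $w$.

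Pass to sparse subsequences, define $h_1,h_2$ as before, and put

$$f_i(\tau,\xi)=\big(\xi+M\tau^2-(M+\nu)h_i(\tau)\big)e.$$

The coefficient of $e$ in $f_1$ is nonnegative on the feasible set, so $0$ is weakly efficient for $(f_1,g)$. For $0<\epsilon<\nu/2$ and large $j$, the points $(t_j,\nu t_j^2/2)$ are feasible for $(f_2,g)+\epsilon\|\cdot\|^2(e,e')$ and have objective values in $-\operatorname{int}C$. Apply Lemma 3.3 and Remark 2.1. □

## 4. Gap-Free Optimality Conditions

Call a unit vector $u$ *critical* if $f'(0)u\in-C$ and $g'(0)u\in T$. Consider the following condition.

(M) For every critical $u$ and every $(y,z)\in D_2F(0,u)$, there is $(c^*,k^*)\in C^*\times K(z_0)^*\setminus\{(0,0)\}$ such that $c^*\circ f'(0)+k^*\circ g'(0)=0$ and

$$\langle c^*,y\rangle+\langle k^*,z\rangle\ge\sigma\big(k^*,T^2(g'(0)u)\big).\tag{6}$$

Let (M$^+$) be the same condition with a strict inequality. For polyhedral $K$ the right-hand side vanishes, and one recovers the inequalities in Theorems 4.1 and 4.2 of Ref. 1. The next proof follows the separation arguments of Refs. 1 and 6 and the sufficiency arguments of Refs. 9-10.

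**Proposition 4.1.** Assume (R) and let $F\in\mathcal F$. Then (M) is necessary for weak efficiency and (M$^+$) is sufficient for firm efficiency. This test is gap-free.

*Proof.* Let $0$ be weakly efficient, let $u$ be critical and put $a=g'(0)u$. We claim that $D_2F(0,u)$ misses the nonempty open convex set

$$W=(-\operatorname{int}C)\times(T^2(a)-\operatorname{int}K).$$

Otherwise, for some $(y,z)\in W$, $t_j\to0^+$ and $x_j\to0$,

$$F(x_j)=F(0)+t_jF'(0)u+\tfrac12t_j^2\big((y,z)+o(1)\big).$$

For large $j$ this gives $f(x_j)\in-\operatorname{int}C$. It also gives $g(x_j)\in-K$, because $S_{t_j}(a)\to T^2(a)$. This contradiction proves the claim.

By Lemma 2.1, for each $(y,z)\in D_2F(0,u)$ the affine set $(y,z)+F'(0)\mathbb R^n$ misses $W$. Separation yields $(c^*,k^*)\neq(0,0)$ that annihilates $F'(0)\mathbb R^n$ and satisfies $c^*\in C^*$ and (6). Lemma 2.2 then gives $k^*\in N(a)$.

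Suppose next that $0$ is not firmly efficient. There are feasible $x_j=t_ju_j$, with $t_j\to0^+$ and unit vectors $u_j\to u$, such that

$$d(f(x_j),-C)=o(t_j^2),\qquad r_{t_j}(u_j)\to(y,z)\in d_2F(0,u).\tag{7}$$

The second relation holds along a subsequence by Lemma 2.1. The direction $u$ is critical. Let $(c^*,k^*)\in C^*\times K(z_0)^*$ annihilate $F'(0)\mathbb R^n$, and put $a=g'(0)u$. The nonpositive numbers $\langle c^*,f'(0)u\rangle$ and $\langle k^*,a\rangle$ sum to zero, so $k^*\in N(a)$. Therefore

$$\langle c^*,y\rangle+\langle k^*,z\rangle=\lim_j2t_j^{-2}\big(\langle c^*,f(x_j)\rangle+\langle k^*,g(x_j)-z_0\rangle\big)\le\beta(k^*,a)=\sigma(k^*,T^2(a)).$$

Thus (M$^+$) fails.

Finally, adding $\|\cdot\|^2\bar e$ to $F$ increases the left-hand side of (6) by $2\langle(c^*,k^*),\bar e\rangle>0$. □

**Theorem 4.1** (Characterization). For given $K$ and $z_0\in-K$, the following are equivalent.

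(i) Condition (R) holds at $z_0$.

(ii) For every $m$ and $C$, the pair (M), (M$^+$) is a gap-free test.

(iii) For every $m$ and $C$, some gap-free test exists.

(iv) For some $m\ge3$, the cones $C\in\mathcal C_m$ admitting a gap-free test form a nonmeager set.

*Proof.* Proposition 4.1 gives (i) ⇒ (ii). The implications (ii) ⇒ (iii) ⇒ (iv) are clear, and Theorem 3.1 gives (iv) ⇒ (i). □

**Example 4.1.** Polyhedral, Lorentz and positive semidefinite cones satisfy (R) at every point, being $C^2$-cone reducible (Refs. 8-9). The following cones in $\mathbb R^3$ do not.

| $K$ | $-z_0$ | $-a$ | order of $d(ta,Z)$ |
|---|---|---|---|
| $z_1,z_2\ge0,\ \lvert z_3\rvert\le z_1^{1-\alpha}z_2^{\alpha}$, with $\frac12<\alpha<1$ | $(1,0,0)$ | $(0,0,1)$ | $t^{1/\alpha}$ |
| $z_3\ge(\lvert z_1\rvert^p+\lvert z_2\rvert^p)^{1/p}$, with $1<p<2$ | $(1,0,1)$ | $(0,1,0)$ | $t^p$ |
| $\operatorname{cl}\{z_2>0,\ z_3\ge z_2\exp(z_1/z_2)\}$ | $(0,0,1)$ | $(1,0,0)$ | $t/\lvert\ln t\rvert$ |

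In each row $d(ta,Z)/t\to0$ and $d(ta,Z)/t^2\to\infty$. So $a\in T$ and $T^2(a)=\emptyset$, and Theorem 3.1 applies.

It remains to show that $m\ge3$ cannot be weakened. Polyhedral cones and the cones in the table are definable in the real exponential field, which is o-minimal (Ref. 16). In an o-minimal expansion of the real field, every definable function of one variable has one-sided limits in $[-\infty,+\infty]$ (Ref. 17, Chapter 3). The test below is in the spirit of Refs. 12-13.

**Proposition 4.2.** If $C$ and $K$ are definable in a common o-minimal expansion of the real field, then a gap-free test for $(C,K,z_0)$ exists.

*Proof.* Let $A=F'(0)$ and $\Delta(p)=D((0,z_0)+p,-(C\times K))$. This function is definable and 1-Lipschitz. Hence the inner limit exists in

$$\Phi(u,w)=\sup_{\delta>0}\ \lim_{t\to0^+}\ \min_{\|v-u\|\le\delta}2t^{-2}\Delta(tAv+t^2w/2).$$

Let (NC) require $\Phi(u,w)\ge0$, and (SC) require $\Phi(u,w)>0$, for all unit $u$ and all $w\in D_2F(0,u)$. Replacing $v$ by $v+th/2$ shows that $\Phi(u,w+Ah)=\Phi(u,w)$. So only $w\in d_2F(0,u)$ need be considered.

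Suppose that $r_{t_j}(u)\to w$ and $\Phi(u,w)<-2\nu<0$. By Lemma 2.1 there is $\delta>0$ such that $\|r_{t_j}(v)-w\|<\nu$ for $\|v-u\|\le\delta$ and large $j$. For large $j$, the minimizers $v_j$ then satisfy $F(t_jv_j)\in-\operatorname{int}(C\times K)$. Thus (NC) is necessary.

If $0$ is not firmly efficient, then (7) gives $\Phi(u,(y,z))\le0$. Thus (SC) is sufficient.

Finally, let $\bar e\in\operatorname{int}(C\times K)$. Formula (1) for $C\times K$ gives $\Phi(u,w+2\bar e)\ge\Phi(u,w)+2\nu'$, where $\nu'>0$ is the least value at $\bar e$ of a unit vector of $(C\times K)^*$. Hence the test is gap-free. □

**Remark 4.1.** (i) For $m\le2$ every closed convex cone in $\mathbb R^m$ is polyhedral. So, at the points in the table, a gap-free test exists for all ordering cones when $m\le2$, and only for a meager subset of $\mathcal C_m$ when $m\ge3$. The number three in Theorems 3.1 and 4.1 is therefore optimal. Proposition 4.2 also shows that "most" cannot be replaced by "all" in Theorem 3.1.

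(ii) The class $C^{1,1}$ in Theorem 3.1 cannot be replaced by $C^2$. Two $C^2$ maps satisfying part (i) of that theorem differ by $o(\|x\|^2)$, which is incompatible with its parts (ii) and (iii).

(iii) One may instead differentiate the scalarized function $x\mapsto D(F(x),-(C\times K))$, as in Ref. 18. Theorem 3.1 shows that the resulting conditions cannot, in general, be rewritten in terms of $F'(0)$ and $D_2F(0,\cdot)$. These derivatives record which second-order values occur, but not the scales at which they occur.
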